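# Estimating the Softmax Value in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax value of a bandit with means $\mu_1,\dots,\mu_n$ is $\lambda^{-1}\log\sum_i e^{\lambda\mu_i}$. It is the value function of entropy-regularized decision making, and it normalizes a softmax layer whose logits are estimated by sampling. The cost of estimating it is understood as the accuracy $\epsilon$ tends to zero, but at finite accuracy the known bounds leave polynomial gaps. We determine the minimax sample complexity up to universal constants, for every $n\ge2$, $\lambda\ge1$, $\epsilon>0$ and failure probability $\delta\le1/10$. The answer contains a moderate confidence term that the usual change-of-measure bound misses. We also identify the complexity of individual instances. One algorithm attains it on every instance, up to a doubly logarithmic term, once $\delta$ is below an explicit threshold, and we show that this threshold is sharp.

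## 1 Introduction

A learner can pull $n$ arms with unknown means and wants to estimate
$$V=\frac1\lambda\log\sum_{i=1}^n e^{\lambda\mu_i},$$
where the inverse temperature $\lambda$ is given. For large $\lambda$, $V$ is close to the largest mean, and the task is a search. When many arms contribute to the sum, the task resembles a survey. The learner does not know which situation it faces. A single hidden arm may dominate the sum, and so may a crowd of arms too large to measure one at a time.

**Where the problem arises.** In maximum entropy tree search, the soft value of the root is the softmax value of the leaves, which are observed through noisy rollouts [1]. In large classifiers, logits can be estimated by subsampling coordinates, and a class probability then requires the normalizer $e^{\lambda V}$ [3]. Known prior weights $q_i$ on the arms add no generality, since one can add $\lambda^{-1}\log q_i$ to the rewards of arm $i$.

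### 1.1 Problem Statement and Notation

There are $n\ge2$ arms. Pulling arm $i$ returns an independent $1$-sub-Gaussian reward with mean $\mu_i\in\mathbb R$. Fix $\lambda\ge1$, $\epsilon>0$ and $0<\delta\le1/10$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it stops after an almost surely finite number $\tau$ of pulls and returns $\widehat V$ with $\mathbb P(|\widehat V-V|\le\epsilon)\ge1-\delta$.

**Notation.** Write $\theta_i=\lambda\mu_i$, $Z=\sum_ie^{\theta_i}$ and $\pi_i=e^{\theta_i}/Z$. We call $\pi_i$ the *mass* of arm $i$. Throughout,
$$\eta=\lambda\epsilon,\quad K=\log\frac1\delta,\quad \Lambda=\log n,\quad \ell=\max\Big\{0,\log\frac1\eta\Big\},\quad h=\log\Big(e+\frac{n\eta^2}{K}\Big).$$
The goal is thus to estimate $Z$ within a factor $e^{\pm\eta}$. The *score* of an arm after a batch of pulls is $\lambda$ times its average reward in that batch. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

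**Definition 2.** The *soft gap* of arm $i$ and the *complexity* of an instance are
$$\Gamma_i=\frac1\lambda\log\Big(1+\frac{e^{\eta}-1}{\pi_i}\Big),\qquad H=\frac1{\epsilon^2}+\sum_{i=1}^n\frac1{\Gamma_i^2}.$$

Raising $\mu_i$ by $\Gamma_i$ raises $V$ by exactly $\epsilon$. As $\lambda\to\infty$, $\Gamma_i$ tends to $\max_j\mu_j+\epsilon-\mu_i$.

### 1.2 Contributions and Main Results

We prove three results.

- Every correct algorithm needs $\Omega(n+HK)$ expected pulls on every Gaussian instance.
- The minimax expected sample complexity is of order
$$\Phi=n+\frac{K}{\epsilon^2}+\frac{nK}{(\epsilon+\Lambda/\lambda)^2}+M,\qquad M=\frac{\lambda^2n\,\ell}{h\,\Lambda}.\tag{1}$$
The algorithm `HIM` attains it.
- A second algorithm, `WHIM`, uses $O(n+HK)$ pulls on every instance, up to a doubly logarithmic term, whenever $K\ge\ell^2$. No algorithm has this guarantee when $K\ll\ell^2$.

**The shape of the bound.** For fixed $\delta$, and omitting the additive $n$, equation (1) gives:

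| Accuracy $\eta=\lambda\epsilon$ | Minimax number of pulls |
|---|---|
| $\eta\ge\log n$ | $n/\epsilon^2$ |
| $1/2\le\eta\le\log n$ | $\lambda^2n/\log^2n$ |
| $\eta=n^{-c}$, fixed $0<c<1/2$ | $\lambda^2n/\log n$ |
| $\eta\le n^{-1/2}$ | $1/\epsilon^2$ |

**Comparison with the best earlier bound.** To our knowledge, the strongest finite-sample guarantee is that of Baharav et al. [3]. For $\eta<1/2$, in our notation, it is of order
$$\lambda^2n\log\frac n\delta+\frac{\lambda^2}{\eta}\Big(\sum_i\sqrt{\pi_i}\Big)^2\log\frac n\delta+\frac K{\epsilon^2}.\tag{2}$$
Our worst-case bound (1) is at most a constant times (2) on every instance. The improvement can be polynomial at fixed $\delta$. With equal means and $\eta=n^{-1/2}$, the cost falls from $\lambda^2n^{3/2}\log n$ to $\lambda^2n$. If one arm leads by a constant, $\eta$ is constant and $\lambda$ is large, `WHIM` reduces it from $\lambda^2n\log n$ to $\lambda^2+n\log\log\lambda$.

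### 1.3 Connections to prior work

**Softmax values.** Xiao et al. [1] introduced the stochastic softmax bandit and found the optimal asymptotic mean squared error. Baharav et al. [2] treat smooth functions of the means, with lower bounds matching the leading term as $\epsilon\to0$. Bound (2) comes from their later work on softmax layers [3]. Grill et al. [4] estimate regularized values in large state spaces. Maiti et al. [5] study the unregularized optimal value in linear bandits.

**Softmax policies.** Other work aims to sample from $\pi$ [6, 7], or to learn it under a regularized objective [8, 9]. Those goals differ from estimating the normalizer.

**Pure exploration.** We call Median Elimination [10] as a subroutine and adapt its halving argument. Elimination at geometrically decreasing scales is from Karnin et al. [11]. `WHIM` uses a device from the bad-arm filter of Mason et al. [12]: a reference arm is found at constant confidence, and only the comparisons with it are made at high confidence. Moderate confidence terms are known to be necessary in several identification problems [12, 13].

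**Noisy counting.** Our lower bound for $M$ is a bound for approximately counting the high arms of a two-level instance. The closest results concern exact counting with noisy queries [14, 15] and estimating a fraction in an infinite population of coins [16]. We need approximate counting in a finite population, and we prove that bound directly.

## 2 Lower Bound

**Theorem 2.1.** *On every instance with rewards $\mathcal N(\mu_i,1)$, every $(\epsilon,\delta)$-correct algorithm satisfies*
$$\mathbb E[\tau]\ge\max\Big\{\frac{4n}5,\ \frac H9\log\frac1{2.4\delta}\Big\}.$$

The term $\epsilon^{-2}$ in $H$ pays for ruling out a common shift of all means. The term $\Gamma_i^{-2}$ pays for ruling out that arm $i$ alone is large enough to change the answer. For equal means, $\Gamma_i\le\epsilon+\Lambda/\lambda$. Hence the theorem accounts for the first three terms of (1).

## 3 A Halving Algorithm for the Softmax Value

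Algorithm 1, `HIM` (**H**alve, **I**mportance-sample, take the **M**edian), uses three subroutines.

**Median Elimination.** `ME`$(A,\alpha,\kappa)$ uses $O(|A|+|A|\alpha^{-2}\log(1/\kappa))$ pulls. With probability at least $1-\kappa$, it returns an arm whose mean is within $\alpha$ of the best in $A$ [10]. The result is stated there for bounded rewards, but its proof uses only sub-Gaussian tails.

**Unbiased exponentials.** To *evaluate* arm $i$, draw $J\sim\mathrm{Poisson}(1)$ and obtain scores $Y_0,\dots,Y_J$ from separate batches of $\lceil4\lambda^2\rceil$ pulls. Return
$$W=e^{Y_0}\prod_{j=1}^J(1+Y_j-Y_0).$$
This is the Poisson estimator (see [17]), centered at a noisy score. By Lemma E.1, $\mathbb EW=e^{\theta_i}$ and $\mathbb EW^2\le2e^{2\theta_i}$.

**Importance sampling.** `IS`$(S,y,N)$ draws $N$ independent arms from the distribution $q_i\propto e^{y_i}$ on $S$. It evaluates each draw afresh and returns the average of the ratios $W/q_i$. It returns $0$ if $S$ is empty.

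> **Algorithm 1: `HIM`$(\epsilon,\delta)$**
>
> 1. If $\eta\ge2\Lambda$, let $j=$ `ME`$([n],\epsilon/4,\delta/2)$ and return the average of $\lceil32\epsilon^{-2}\log(4/\delta)\rceil$ new pulls of $j$. Otherwise replace $\eta$ by $\min\{\eta,1\}$.
> 2. Set $A=[n]$ and $p=\delta\eta^4/1000$. For $r=1,2,\dots$, while $|A|>4n^{3/4}$, pull each arm of $A$ a further $\lceil128\lambda^2\Lambda^{-2}\log(5\cdot2^r/p)\rceil$ times and keep the $\lceil|A|/2\rceil$ arms with the highest scores. Let $R=[n]\setminus A$.
> 3. *Coarse regime* ($\eta\ge n^{-1/8}$): set $y_i=0$ for $i\in R$, and $G=\sqrt n$.
>    *Fine regime* ($\eta<n^{-1/8}$): set $1/v=200(1/h+K/\Lambda^2)$, let $y_i$ be the score of $i\in R$ from $\lceil\lambda^2/v\rceil$ new pulls, and set $G=e^{h/2}$.
> 4. Let $N=\lceil4\cdot10^4G/\eta^2\rceil$. Repeat $\lceil8\log(2/\delta)\rceil$ times: obtain scores $y'_i$ for $i\in A$ from $\lceil\lambda^2\rceil$ new pulls each, and record `IS`$(A,y',N)$ + `IS`$(R,y,N)$.
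> 5. Return $\lambda^{-1}\log$ of the median record (or $0$ if it is not positive).

Line 2 moves the arms of mass above $n^{-1/2}$ into a small set $A$. Their scores exceed those of most arms by $\Lambda/4$, so rough measurements suffice. The remaining arms are surveyed.

In the fine regime the survey needs a proposal that roughly follows $\pi$. Scores with variance $v$ cost $\lambda^2n/v$ pulls and inflate the survey's variance by $e^{O(v)}$. Balancing these two costs produces the term $M$. The proposal is shared by all repetitions, so $M$ is not multiplied by $K$.

### 3.1 Theoretical guarantees

**Theorem 3.1.** *`HIM` is $(\epsilon,\delta)$-correct, and $\mathbb E[\tau]\lesssim\Phi$ on every instance.*

On a single arm, line 1 applies and the cost is $O(1+K/\epsilon^2)$.

## 4 The Extra Cost at Moderate Confidence

The term $M$ stays bounded as $\delta\to0$. Comparing Theorems 2.1 and 3.1 in that limit shows that $H\lesssim\epsilon^{-2}+n(\epsilon+\Lambda/\lambda)^{-2}$ on all instances. So Theorem 2.1 cannot explain $M$, although $M$ dominates in the third row of the table. The next theorem shows that it is necessary.

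**Theorem 4.1.** *Suppose $\min\{h,\ell\}\ge64$. There is an $a\in(0,3h/2]$ such that every $(\epsilon,\delta)$-correct algorithm has a unit-variance Gaussian instance, with all means in $\{0,a/\lambda\}$, on which*
$$\mathbb E[\tau]\gtrsim\frac{\lambda^2n\min\{h,\ell\}}{h^2}.$$

In these instances a sparse set of high arms carries about half the mass. A fast algorithm overlooks a fraction of them. It can correct for the expected number overlooked, but the fluctuations of that number are enough to spoil the estimate.

**Corollary 4.2.** *The minimax expected sample complexity of $(\epsilon,\delta)$-correct estimation is $\asymp\Phi$. This holds both for $1$-sub-Gaussian rewards and for unit-variance Gaussian rewards.*

### 4.1 `WHIM`

To adapt to the instance, `WHIM` (**W**itness elimination, then `HIM`) first discards arms of negligible total mass. Define
$$Q=K+\frac{\ell^2}{\log(e+\ell^2/K)},$$
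and, for $k\ge0$,
$$D_k=2^k(3+\ell+\eta),\qquad p_k=\frac{e^{-2Q-5}}{(k+1)^2},\qquad u_k=\frac{4\lambda^2}{D_k^2}\log\frac1{p_k}.$$
Let $k_0$ be the least $k\ge0$ with $u_k\le1$.

> **Algorithm 2: one copy of `WHIM`$(\epsilon,\delta)$**
>
> 1. Set $A=[n]$ and $k=k_0$.
> 2. While $k\ge1$ and $|A|\le e^{D_k/2}$, execute stage $k$:
>    - Find a witness $j=$ `ME`$(A,D_k/\lambda,1/32)$.
>    - Obtain scores $y_i$ for $i\in A$ from $\lceil u_k\rceil$ new pulls each.
>    - Remove every $i$ with $y_i<y_j-2D_k$, and decrease $k$ by one.
> 3. Return `HIM`$(\epsilon/2,\delta/2)$ run on the arms in $A$.

Elimination stops when *many* arms remain. At that point a crowd of inferior arms could carry real mass, and surveying it is cheaper than resolving it.

The full algorithm interleaves independent copies, as in the parallel simulation of [18]. Copy $r\ge1$ has failure probability $\delta2^{-r}$ and takes the pulls whose index is an odd multiple of $2^{r-1}$. The first copy to finish supplies the answer.

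**Theorem 4.3.** *`WHIM` is $(\epsilon,\delta)$-correct, and on every instance*
$$\mathbb E[\tau]\lesssim n+HQ+\sum_{i=1}^n\frac{\log\log(e+\Gamma_i/\epsilon)}{\Gamma_i^2}.$$

If $K\ge\ell^2$, then $Q\le2K$, and the bound matches Theorem 2.1 apart from the last sum. When $\eta\ge1/e$, this covers every $\delta\le 1/10$. In general $Q$ cannot be reduced.

**Corollary 4.4.** *For all $\lambda,\epsilon,\delta$ there is an $n$ such that every $(\epsilon,\delta)$-correct algorithm has a Gaussian instance with $\mathbb E[\tau]\gtrsim HQ$. When $\ell^2\ge e^{64}K$ and $\lambda\ge\ell$, the other terms of Theorem 4.3 are $O(HQ)$ on this instance.*

## 5 Limitations

We assume $\lambda\ge1$, meaning that the temperature is at most the noise level. The constants are not optimized, and we make no empirical claims. The worst case is settled at every confidence level considered. For an individual instance with $K\ll\ell^2$, our bounds may differ by a factor $Q/K$. We also do not show that the doubly logarithmic term is necessary.

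## A Proof of Theorem 3.1

We use three standard facts. If $\xi$ is centered and sub-Gaussian with variance proxy $v$, then $\mathbb P(\xi\ge x)\le e^{-x^2/(2v)}$ for $x\ge 0$, $\mathbb E\xi^2\le v$, and $\mathbb Ee^{\xi^2/(4v)}\le\sqrt2$. A score from $t$ pulls has error with proxy $\lambda^2/t$.

### Step 0: Low accuracy

If $\eta\ge2\Lambda$, then $\max_i\mu_i\le V\le\max_i\mu_i+\epsilon/2$. With probability at least $1-\delta$, the output of line 1 lies in $[\max_i\mu_i-\epsilon/2,\ \max_i\mu_i+\epsilon/4]$, so it is correct. The cost is $O(n+nK/\epsilon^2)=O(\Phi)$.

If $1<\eta<2\Lambda$, replacing $\eta$ by $1$ improves the accuracy. It changes $\Phi$ by at most a constant factor, because $n/\Lambda^2\ge1$.

From now on $\eta\le1$, and so $h\le\log(e+n)\le3\Lambda$.

### Step 1: Halving keeps the heavy arms

Call an arm *heavy* if $\pi_i>n^{-1/2}$ and *tiny* if $\pi_i\le n^{-3/4}$.

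**Claim.** Each heavy arm ends in $R$ with probability at most $p$.

*Proof.* Put $z=\log Z-5\Lambda/8$. Heavy arms have $\theta_i>z+\Lambda/8$, and tiny arms have $\theta_i\le z-\Lambda/8$. In round $r$, the score of such an arm falls on the wrong side of $z$ with probability at most $p/(5\cdot2^r)$.

Let $m>4n^{3/4}$ arms be active. If a heavy arm scores above $z$ and is dropped, then at least $m/2$ arms score above $z$. At most $n^{3/4}$ arms are not tiny, so at least $m/4$ tiny arms score above $z$. By Markov's inequality, this has probability at most $4p/(5\cdot2^r)$. The heavy arm is therefore dropped in round $r$ with probability at most $p2^{-r}$. Sum over $r$. ∎

### Step 2: A good event for lines 2 and 3

We define an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\delta/4$.

**Coarse regime.** Let $\mathcal E$ be the event that the heavy arms in $R$ have total mass at most $\eta/216$. That mass has expectation at most $p$, so $\mathbb P(\mathcal E^c)\le216p/\eta\le\delta/4$.

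**Fine regime.** Put $\xi_i=y_i-\theta_i$. Let $\mathcal E$ be the event that $R$ has no heavy arm and
$$\sum_{i\in R}\pi_ie^{|\xi_i|}\le6e^{2v}.\tag{3}$$
There are at most $\sqrt n$ heavy arms, and $\eta^4<n^{-1/2}$. So $R$ contains one with probability at most $\delta/1000$.

Condition on a set $R$ with no heavy arm. The $\xi_i$ are independent with proxy $v$. Since $h\le3\Lambda$, we have $\Lambda^2/(32v)\ge2\Lambda+6K$. A union bound gives $\max_i|\xi_i|\le\Lambda/4$ except with probability $\delta^6$.

Let $U_i=e^{|\xi_i|}\mathbf 1\{1\le|\xi_i|\le\Lambda/4\}$. Using $\Lambda^2n^{-1/4}\le9$,
$$2K\pi_iU_i\le2Kn^{-1/4}\xi_i^2\le\frac{18K}{\Lambda^2}\xi_i^2\le\frac{\xi_i^2}{8v}.$$
Now $e^x\le1+xe^x$ and $|\xi|\le2v+\xi^2/(8v)$. Therefore
$$\mathbb Ee^{2K\pi_iU_i}\le1+2K\pi_i\,\mathbb Ee^{|\xi_i|+\xi_i^2/(8v)}\le\exp\big(2K\pi_i\sqrt2\,e^{2v}\big).$$
By independence and Markov's inequality, $\sum_i\pi_iU_i\le\sqrt2e^{2v}+1$ except with probability $e^{-2K}=\delta^2$.

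Outside these exceptional events, the left side of (3) is at most $e+1+\sqrt2e^{2v}\le6e^{2v}$. The three failure probabilities sum to less than $\delta/4$.

### Step 3: One repetition

Condition on an outcome of lines 2 and 3 in $\mathcal E$. Consider the contribution to `IS`$(S,y,N)$ of the draws that land in a fixed subset $S'\subseteq S$. By Lemma E.1, it has mean $Z(S')=\sum_{i\in S'}e^{\theta_i}$, expected absolute value at most $\sqrt2Z(S')$, and variance at most $\frac2N\sum_{i\in S'}e^{2\theta_i}/q_i$. For $S'=S$, this variance bound equals
$$\frac{2Z^2}N\Big(\sum_{i\in S}\pi_ie^{y_i-\theta_i}\Big)\Big(\sum_{i\in S}\pi_ie^{\theta_i-y_i}\Big).\tag{4}$$

We split a record into at most three parts, according to the regime.

- **Arms in $A$.** The errors of the scores $y'$ are independent with proxy at most $1$. So the product of sums in (4) has expectation at most $e$, and the mean squared error is at most $2eZ^2/N$.
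- **Arms in $R$, fine regime.** By (3), (4) and $4v\le h/2$, the variance is at most $72GZ^2/N$.
- **Non-heavy arms in $R$, coarse regime.** Here $q_i\ge1/n$ and $\sum\pi_i^2\le n^{-1/2}$. The variance is at most $2GZ^2/N$.
- **Heavy arms in $R$, coarse regime.** The expected absolute error is at most $3\eta Z/216$.

By Chebyshev's inequality, or Markov's in the last case, each part errs by more than $\eta Z/6$ with probability at most $1/12$. A record is thus within $\eta Z/2$ of $Z$ with probability at least $3/4$.

The records are conditionally independent. By Hoeffding's inequality, their median is within $\eta Z/2$ of $Z$ except with probability $\delta/2$. Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, the algorithm is correct.

### Step 4: Counting the pulls

Round $r$ of line 2 has at most $n(3/4)^{r-1}$ arms. So line 2 costs $O(n+\lambda^2n(K+\ell)/\Lambda^2)$, and $\lambda^2n\ell/\Lambda^2\le3M$.

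Line 4 costs $O(K\lambda^2(n^{3/4}+G/\eta^2))$ in expectation, and $n^{3/4}\lesssim n/\Lambda^2$. In the coarse regime $G/\eta^2\le n^{3/4}$, which completes that case.

In the fine regime $\ell>\Lambda/8$, so $\lambda^2n/h\le8M$. Line 3 costs $O(n+\lambda^2n/h+\lambda^2nK/\Lambda^2)$. Finally, $e^{h/2}\le e^h/h$ gives
$$\frac{KG}{\eta^2}\le\frac{eK}{\eta^2}+\frac nh .$$
All these costs are $O(\Phi)$. ∎

## B Proof of Theorem 2.1

We may assume $\mathbb E[\tau]<\infty$. Let $T_i$ count the pulls of arm $i$. We use Lemma 1 of [19] in the following form. If an event determined at time $\tau$ has probability at least $1-\delta$ under $\mu$ and at most $\delta$ under $\mu'$, then
$$\sum_i\mathbb E_\mu[T_i]\frac{(\mu_i-\mu_i')^2}2\ge\log\frac1{2.4\delta}.$$
This applies to the event $\{|\widehat V-V(\mu)|\le\epsilon\}$ whenever $V(\mu')\ge V(\mu)+3\epsilon$.

Raising every mean by $3\epsilon$ gives $\mathbb E[\tau]\ge\frac2{9\epsilon^2}\log\frac1{2.4\delta}$. By convexity of $V$, raising only $\mu_i$ by $3\Gamma_i$ raises $V$ by at least $3\epsilon$. This gives $\mathbb E[T_i]\ge\frac2{9\Gamma_i^2}\log\frac1{2.4\delta}$. Sum over $i$ and average the two bounds.

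The event $\{T_i=0,\ |\widehat V-V(\mu)|\le\epsilon\}$ has the same probability before and after raising $\mu_i$. That probability is therefore at most $\delta$. Hence $\mathbb P_\mu(T_i=0)\le2\delta$ and $\mathbb E[\tau]\ge4n/5$. ∎

## C Lower bounds at moderate confidence

**Outline.** We draw a random two-level instance. If the algorithm is fast, half the arms keep a non-negligible posterior probability of being high. The number of high arms then contains a sum of unobserved fair coins.

### Step 1: The prior

Replace the algorithm by the median of $21$ independent runs. This multiplies the cost by $21$ and reduces the error probability to at most $\binom{21}{11}\delta^{11}\le\delta^5$. We may assume its expected cost is finite on all instances below. Put
$$s=\frac{\min\{h,\ell\}}4\ge16,\qquad m=\frac{Ke^{-2s}}{\eta^2},\qquad\rho=\frac mn,\qquad a=\log\frac1\rho .$$
Then $a=2s+\log(n\eta^2/K)\le3h/2$, $\rho<1/100$ and $\eta m\ge e^{2s}$.

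Each arm is independently *high*, with mean $a/\lambda$, with probability $\rho$. Otherwise it is *low*, with mean $0$. If $X$ arms are high, then $Z=n+X(e^a-1)$.

Let $L_i$ be the likelihood ratio, high against low, of all rewards observed from arm $i$. Define
$$d_i=\frac{a^2}{2\lambda^2}\,\mathbb E[T_i\mid i\text{ low}].$$
Suppose for contradiction that $\sum_id_i\le ns/16$.

### Step 2: Many arms remain uncertain

Call arm $i$ *open* if $e^{-s}\le L_i\le8$. Given that $i$ is low, optional stopping gives $\mathbb EL_i\le1$, and Wald's identity gives $\mathbb E[-\log L_i]=d_i$. Since $(\log x)_+\le x$, it follows that $\mathbb E(-\log L_i)_+\le d_i+1$. By Markov's inequality,
$$\mathbb P(i\text{ is not open})\le\rho+\frac18+\frac{d_i+1}s .$$
The average of this bound over $i$ is at most $0.26$. So at least $n/2$ arms are open with probability at least $0.48$.

The output is correct exactly when $X$ lies in an interval $[x_1,x_2]$ determined by $\widehat V$. Its length satisfies
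$$x_2-x_1=(e^{2\eta}-1)\Big(x_1+\frac n{e^a-1}\Big)\le3\eta(x_1+2m).$$
Also $\mathbb P(x_1>8m)\le\mathbb P(X>8m)+\delta^5\le1/8+\delta^5$.

Call a transcript *good* if at least $n/2$ arms are open and $x_1\le8m$. The transcript is good with probability at least $1/3$, and then $x_2-x_1\le30\eta m$.

### Step 3: The posterior is too spread out

Fix a good transcript, including the algorithm's internal randomness. The likelihood factorizes over arms. Hence the labels are independent under the posterior, and arm $i$ is high with probability
$$\frac{\rho L_i}{1-\rho+\rho L_i}.$$
For an open arm this lies in $[\gamma/2,1/2]$, where $\gamma=\rho e^{-s}$. Its label can therefore be generated by a fair coin with probability $\gamma$, and by another Bernoulli variable otherwise.

The number of open arms that use a fair coin is binomial with mean at least $me^{-s}/2\ge e^{5s}/2$. By Chebyshev's inequality, it is at least $me^{-s}/4$ with probability at least $1/2$. Let $F$ be the largest even integer not exceeding $me^{-s}/4$, so that $F\ge me^{-s}/5$. On this event, condition on everything except $F$ of the fair coins. Then $X$ is a constant plus a $\mathrm{Bin}(F,1/2)$ variable.

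For even $F$ and integers $0\le w\le F/8$, Proposition 7.3.2 of [20] states that
$$\mathbb P\big(\mathrm{Bin}(F,1/2)\ge F/2+w\big)\ge\tfrac1{15}e^{-16w^2/F}.$$
The lower tail is symmetric. Take $w=\lceil16\eta m\rceil\le17\eta m$. Then $w\le F/8$, because $\eta\le e^{-4s}$. Moreover,
$$\frac{16w^2}F\le23120\,\eta^2me^s=23120\,Ke^{-s}\le K.$$
The interval $[x_1,x_2]$ has length less than $2w$, so it misses one of the two tails entirely. The algorithm therefore errs with probability at least $\frac13\cdot\frac12\cdot\frac\delta{15}>\delta^5$, a contradiction.

Hence $\sum_id_i>ns/16$. The average cost under the prior is at least
$$(1-\rho)\frac{2\lambda^2}{a^2}\sum_id_i\gtrsim\frac{\lambda^2ns}{h^2}.$$
Some instance in the support costs at least this much, which proves Theorem 4.1. ∎

### Step 4: The corollaries

*Proof of Corollary 4.2.* Theorem 3.1 gives the upper bound. Theorem 2.1, at equal means, gives the first three terms of (1). If $\min\{h,\ell\}<64$, these terms dominate $M$ by Lemma E.3(a). Otherwise $n\eta^2\ge1$, so $2\ell\le\Lambda$, and also $h\le3\Lambda$. Thus $\ell/(h\Lambda)\le3\min\{h,\ell\}/h^2$, and Theorem 4.1 gives $M$. Both lower bounds use only Gaussian instances. ∎

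*Proof of Corollary 4.4.* If $\ell^2<e^{64}K$, then $Q\lesssim K$ and Theorem 2.1 suffices. Otherwise take $n=\lceil\ell^2/\eta^2\rceil$. Then $64\le h\le2\log\ell\le\ell$ and $h\asymp\log(e+\ell^2/K)$.

On the instance from Theorem 4.1, $\pi_i\le e^a/n\le\ell\eta^2$. So $\lambda\Gamma_i\ge\log(\eta/\pi_i)\ge\ell/2$, and $H\le5\lambda^2n/\ell^2$. It follows that
$$\mathbb E[\tau]\gtrsim\frac{\lambda^2n}h\gtrsim\frac{H\ell^2}{\log(e+\ell^2/K)}.$$
Together with Theorem 2.1, this gives $\mathbb E[\tau]\gtrsim HQ$.

If $\lambda\ge\ell$, then $n\lesssim\epsilon^{-2}\le H$. Finally, $\pi_i\ge e^{-a}/n$ gives $\lambda\Gamma_i\lesssim\ell$. Hence $\log\log(e+\Gamma_i/\epsilon)\lesssim\log\ell\le Q$, by Lemma E.2. ∎

## D Proof of Theorem 4.3

Let arm $1$ have the largest mean. Put $\bar\eta=\min\{\eta,1\}=e^{-\ell}$ and $g_i=\log(1/\pi_i)=g_1+\theta_1-\theta_i$. Definition 2 gives
$$g_i-\ell\le\lambda\Gamma_i\le g_i+\eta.\tag{5}$$
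Also $2\le u_{k-1}/u_k\le4$ for $k\ge1$. Steps 0 to 3 concern a single copy.

### Step 0: Correctness

At stage $k$, the difference between the score errors of two given arms is at least $D_k$ with probability at most $p_k$. Call the removal of $i$ at that stage *mistaken* if $\theta_i>\theta_1-D_k$. A mistaken removal requires such a deviation between $j$ and $i$.

By Lemma E.2, $\sum_kp_k\le\delta\bar\eta/80$. So the mistakenly removed mass has expectation at most $\delta\bar\eta/80$, and it exceeds $\bar\eta/8$ with probability at most $\delta/10$.

Every other arm removed at stage $k$ has mass at most $e^{-D_k}$, and there are at most $e^{D_k/2}$ such arms. Their total mass over all stages is at most
$$\sum_{k\ge1}e^{-D_k/2}\le2e^{-D_0}\le\bar\eta/8.$$
Removing mass at most $\bar\eta/4$ lowers $V$ by at most $\epsilon/2$. With Theorem 3.1, this shows that the copy is $(\epsilon,\delta)$-correct.

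### Step 1: Charging the cost to stages

Let $A_k$ be the active set when the counter equals $k$, with $A_k=\emptyset$ if this never happens. An executed stage costs $O(|A_k|\lceil u_k\rceil)$.

If the loop ends at counter $k$, then $D_0+\log|A_k|\ge D_k/2$. By Lemma E.3(b), `HIM` then costs $O(Q/\epsilon^2+|A_k|\lceil u_k\rceil)$ in expectation. Here we use that halving $\epsilon$ and $\delta$ changes $Q$ and $D_0$ by constant factors.

Let $\mathcal B$ be the event that arm $1$ is never removed. By Step 0, $\mathbb P(\mathcal B)\ge15/16$. Since $u_{k_0}\le1$, and $u_k>1$ for $k<k_0$,
$$\mathbb E[\tau\mathbf 1_{\mathcal B}]\lesssim n+\frac Q{\epsilon^2}+\sum_{k<k_0}u_k\sum_i\mathbb P(1,i\in A_k).\tag{6}$$

### Step 2: Stages with $D_k\le g_1/2$

For $k<k_0$, the set $A_k$ is nonempty only if stage $k+1$ was executed. Hence $|A_k|\le e^{D_k}\le e^{g_1/2}$. As $\sum_ku_k\le2u_0\lesssim\lambda^2Q$, these stages contribute $O(\lambda^2Qe^{g_1/2})$ to (6).

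If such a stage exists, then $\eta\le D_0\le g_i$ for all $i$. By (5),
$$H\ge\lambda^2\sum_i\pi_i\frac{e^{g_i}}{4g_i^2}\gtrsim\lambda^2\sum_i\pi_ie^{g_i/2}\ge\lambda^2e^{g_1/2}.$$
The contribution is therefore $O(HQ)$.

### Step 3: Stages with $D_k>g_1/2$

Fix $i$. Let $k_i$ be the least $k\ge0$ with $D_k>\max\{g_1/2,(\theta_1-\theta_i)/4\}$, and put $k_i'=\min\{k_i,k_0\}$. The stages $k\ge k_i'$ contribute at most $2u_{k_i'}$ for arm $i$.

Now let $k<k_i'$ with $D_k>g_1/2$. Then $\theta_1-\theta_i\ge4D_k$. Suppose stage $k$ is executed with $1,i\in A_k$. With probability at least $31/32$, the witness satisfies $\theta_j-\theta_i\ge3D_k$. In that case $i$ survives with probability at most $p_k\le1/32$. Each such stage is thus survived with conditional probability at most $1/16$, and
$$\mathbb P(1,i\in A_k)\le16^{-(k_i'-1-k)}.$$
Since $u_k\le4^{k_i'-k}u_{k_i'}$, the total contribution of arm $i$ is $O(u_{k_i'})=O(1+u_{k_i})$.

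It remains to bound $u_{k_i}$. By (5),
$$7D_{k_i}\ge\eta+g_1+(\theta_1-\theta_i)\ge\lambda\Gamma_i.$$
If $k_i\ge1$, minimality gives $D_{k_i}\le g_i\le\lambda\Gamma_i+\ell$. So in all cases $2^{k_i}\le1+\Gamma_i/\epsilon$, and
$$u_{k_i}\lesssim\frac{Q+\log\log(e+\Gamma_i/\epsilon)}{\Gamma_i^2}.$$
Let $B$ denote the right side of Theorem 4.3. We have shown that $\mathbb E[\tau\mathbf 1_{\mathcal B}]\lesssim B$.

### Step 4: Interleaving the copies

By a union bound, all copies are correct with probability at least $1-\delta$.

By Lemma E.2, the value of $Q$ for copy $r$ is at most $(r+1)Q$. Markov's inequality and $\mathbb P(\mathcal B)\ge15/16$ then show that copy $r$ stops within $CrB$ of its own pulls with probability at least $7/8$, for a universal $C$. If it does, the full algorithm stops within $2^rCrB$ pulls. The copies are independent, so
$$\mathbb E[\tau]\le\sum_{r\ge1}8^{-(r-1)}\,2^rCrB\lesssim B.\qquad∎$$

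## E Technical Lemmas

**Lemma E.1.** *An evaluation of arm $i$ uses at most $10\lambda^2$ pulls in expectation. It satisfies $\mathbb EW=e^{\theta_i}$ and $\mathbb EW^2\le2e^{2\theta_i}$.*

*Proof.* The expected cost is $2\lceil4\lambda^2\rceil\le10\lambda^2$. Each score has proxy $1/4$ and variance $\sigma^2\le1/4$. Put $d=\theta_i-Y_0$. From $\mathbb Ex^J=e^{x-1}$,
$$\mathbb E[W\mid Y_0]=e^{Y_0+d}=e^{\theta_i},\qquad \mathbb E[W^2\mid Y_0]=e^{2Y_0+(1+d)^2+\sigma^2-1}=e^{2\theta_i+d^2+\sigma^2}.$$
Finally, $\mathbb Ee^{d^2}\le\sqrt2$ and $\sqrt2e^{1/4}<2$. ∎

**Lemma E.2.** *We have $\max\{K,\ell\}\le Q$. Multiplying $K$ by $c\ge1$ multiplies $Q$ by at most $c$.*

*Proof.* Clearly $K\le Q$. If $\ell>K\ge\log10$, then $\log(e+\ell^2/K)\le\ell$, so $\ell\le Q$. The second statement follows from $\log(e+x)\le c\log(e+x/c)$. ∎

**Lemma E.3.**

*(a) If $\min\{h,\ell\}<64$, then $M\lesssim K/\epsilon^2+nK/(\epsilon+\Lambda/\lambda)^2$.*

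*(b) For all parameters, $\Phi\lesssim n+Q/\epsilon^2+\lambda^2nQ/(D_0+\Lambda)^2$.*

*Proof.* If $\ell=0$, then $M=0$ and $D_0+\Lambda\lesssim\eta+\Lambda$, so both parts hold. Otherwise $\eta<1$ and $\eta+\Lambda\asymp\Lambda$. There are three cases.

*Case 1: $\ell>\Lambda$.* Here $n\le e^\ell$. Thus $M/\lambda^2\le2\ell e^\ell\le2/\eta^2$ and $n/\Lambda^2\le3/\eta^2$. Both parts follow.

In the remaining cases $D_0+\Lambda\lesssim\Lambda$, so only $M$ needs to be bounded.

*Case 2: $\ell\le\Lambda/4$.* If $K\ge n^{1/4}$, then $M/\lambda^2\le n\lesssim nK/\Lambda^2$. Otherwise $h\ge\Lambda/4\ge\ell$, so $M/\lambda^2\le4n\ell/\Lambda^2$. This gives (a), since $\ell=\min\{h,\ell\}<64$. It gives (b), since $\ell\le Q$.

*Case 3: $\Lambda/4<\ell\le\Lambda$.* Here $M/\lambda^2\le n/h$ and $n\le Ke^h/\eta^2$. For (a), either $\ell<64$ and $n$ is bounded, or $h<64$ and $n\lesssim K/\eta^2$.

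For (b), put $\omega=e+\ell^2/K$. If $e^h\ge\omega$, then $n/h\le nQ/\ell^2\le16nQ/\Lambda^2$. Otherwise, since $e^x/x$ increases for $x\ge1$,
$$\frac nh\le\frac{Ke^h}{h\eta^2}\le\frac{K\omega}{\eta^2\log\omega}\le\frac{eQ}{\eta^2}.\qquad∎$$
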